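# Optimal brackets for Shapley effects from dependent sensitivity indices: exact ranges and dimension-free upper-bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lamboni recently proved that, for dependent inputs, each Shapley effect lies between the main and total dependent sensitivity indices (DSIs). We strengthen this theorem in three ways. First, for every input distribution, we shrink the bracket by means of one correlation coefficient, which can be estimated from the same model runs as the DSIs. The new bracket has optimal constants and contains the sharp bounds for independent inputs. Second, we determine the joint range of the main index, the Shapley effect and the total index in every dimension: its closure is an explicit polytope. Third, we bound the total amount by which Shapley effects exceed the midpoints of their brackets. For Gaussian copulas, this derivative-based bound is dimension-free and of optimal order.

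## 1. Introduction

When a model $f$ has $d$ independent inputs, the ANOVA decomposition [2, 3] defines the main index $S_j$ and the total index $S_{T_j}$ of each input. Owen [4] showed that the Shapley effects $Sh_j$ divide each ANOVA variance equally among the inputs involved. This gives $S_j\le Sh_j\le S_{T_j}$ and, more precisely,
$$
S_j+\frac{S_{T_j}-S_j}{d}\;\le\; Sh_j\;\le\;\frac{S_j+S_{T_j}}2. \tag{1}
$$
The midpoint bound on the right is due to Plischke, Rabitti and Borgonovo [5].

Shapley effects remain meaningful under dependence [6, 7], but the classical indices no longer bracket them [8]. One can instead compute Sobol' indices after a Rosenblatt transform [9, 10]. Lamboni's DSIs average such indices over the orders of the inputs, and the main result of [1] (Theorems 2 and 3) is
$$
DS_j\le Sh_j\le DS_{T_j}. \tag{2}
$$
To our knowledge, (2) is the best link available between these quantities. It does not reduce to (1) for independent inputs. Conversely, the analogue of (1) can fail under arbitrarily weak dependence (Section 3.1.1).

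This paper closes the gap between the two results.

- Theorem 1 gives a bracket with optimal constants that implies both (1) and (2).
- Theorem 2 gives the exact range of $(DS_j,Sh_j,DS_{T_j})$, up to its boundary.
- Theorems 3 and 4 extend the midpoint bound to dependent inputs, with an error summed over all inputs. For Gaussian copulas, we find the worst-case order of this error, which does not depend on $d$.

Section 2 sets up the indices and Section 3 states the results. Section 4 treats an example and Section 5 concludes. The proofs of the theorems are in the appendices.

## General notation

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. The input vector $\mathbf X$ has an arbitrary law on $\mathbb R^d$, and $\Sigma:=\mathbb V[f(\mathbf X)]\in(0,\infty)$. Its subvectors indexed by $u$ and by $[d]\setminus u$ are $\mathbf X_u$ and $\mathbf X_{\sim u}$.

We write $\|\cdot\|$ for $L^2$ norms, $|\cdot|$ for Euclidean norms and cardinalities, and $a_+=\max(a,0)$. The standard normal distribution function is $\Phi$, and $H_n$ is the $n$-th orthonormal Hermite polynomial. The Shapley weights are
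$$p(u):=\frac1d\binom{d-1}{|u|}^{-1}.$$

## 2. Formulation of the indices through random orders

### 2.1. Equivalent representations and balanced orders

Let $\mathbf Z$ be uniform on $(0,1)^d$. For an order $w$ of $[d]$, let $u_j(w)$ be the set of predecessors of $j$. Define $\mathbf x=R_w(\mathbf z)$ recursively along $w$: $x_j$ is the quantile of level $z_j$ of the law of $X_j$ given $\mathbf X_{u_j(w)}=\mathbf x_{u_j(w)}$. Then $R_w(\mathbf Z)$ has the law of $\mathbf X$.

The equivalent representation (ER) $g_w:=f\circ R_w$ has independent inputs, and hence an orthogonal Hoeffding decomposition
$$g_w(\mathbf Z)=\sum_{v\subseteq[d]}g_{w,v}(\mathbf Z_v).$$

From now on, $w$ is random, independent of $\mathbf Z$, and *balanced*:
$$
\mathbb P(u_j(w)=u)=p(u)\qquad\text{for all } j \text{ and } u\subseteq[d]\setminus\{j\}.
$$
A uniform permutation is balanced. For every balanced order, the event $v\setminus\{j\}\subseteq u_j(w)$ has the same probability as in the uniform case, so
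$$
\mathbb P(j\text{ is last in }v)=1/|v|,\qquad j\in v. \tag{3}
$$
The model has *interaction order at most $r$* if almost surely $g_{w,v}=0$ for all $|v|>r$. This always holds with $r=d$.

### 2.2. Dependent sensitivity indices

The main and total DSIs are
$$
DS_j=\frac1\Sigma\,\mathbb E_w\|g_{w,\{j\}}\|^2,\qquad DS_{T_j}=\frac1\Sigma\,\mathbb E_w\sum_{v\ni j}\|g_{w,v}\|^2 .
$$

These are the indices of [1]. For one dependent block, the symmetric model of [1] lists each pair $(u,j)$ with frequency $p(u)$, so it defines a balanced order. For several independent blocks, draw independent balanced orders in the blocks and interleave them uniformly. An initial segment of given size of a balanced order is a uniform subset, so the resulting order is balanced. The two variances averaged above depend only on the order within the block of $j$, which gives the blockwise formulas of [1].

We denote the width of (2), its midpoint and the total share of interactions by
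$$
W_j:=DS_{T_j}-DS_j,\qquad m_j:=\tfrac12(DS_j+DS_{T_j}),\qquad \mathcal I:=1-\sum_jDS_j .
$$

### 2.3. Variance-based Shapley effects

The Shapley effects, which sum to one, are
$$
Sh_j=\frac1\Sigma\sum_{u\not\ni j}p(u)\Big(\mathbb V\big[\mathbb E[f(\mathbf X)\mid \mathbf X_{u\cup\{j\}}]\big]-\mathbb V\big[\mathbb E[f(\mathbf X)\mid \mathbf X_u]\big]\Big).
$$
The next identity is the one behind the proof of (2) in [1].

**Lemma 1.** $\displaystyle Sh_j=\frac1\Sigma\,\mathbb E_w\sum_{v\ni j}\mathbf 1\{j\text{ is last in }v\}\,\|g_{w,v}\|^2 .$

*Proof.* Let $u$ be an initial segment of $w$. Given $\mathbf Z_u$, the remaining coordinates of $R_w(\mathbf Z)$ follow the law of $\mathbf X_{\sim u}$ given $\mathbf X_u=R_w(\mathbf Z)_u$. Hence
$$\mathbb V\big[\mathbb E[f(\mathbf X)\mid\mathbf X_u]\big]=\sum_{\emptyset\ne v\subseteq u}\|g_{w,v}\|^2.$$
Apply this to $u_j(w)\cup\{j\}$ and to $u_j(w)$, subtract, and average over $w$. ∎

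Put $\alpha_j:=Sh_j-DS_j$ and $\beta_j:=DS_{T_j}-Sh_j$. Both are nonnegative, and
$$
\alpha_j+\beta_j=W_j,\qquad \sum_j\alpha_j=\mathcal I,\qquad Sh_j-m_j=\tfrac12(\alpha_j-\beta_j). \tag{4}
$$

## 3. Main results

### 3.1. Optimal links between DSIs and Shapley effects

#### 3.1.1. A tighter bracket for every input distribution

The interaction part of input $j$ in the ER $g_w$ is
$$h_{w,j}:=\sum_{v\ni j,\ |v|\ge2}g_{w,v}.$$
Its correlation across two independent orders is
$$
\gamma_j:=\frac{\|\mathbb E_w h_{w,j}\|^2}{\mathbb E_w\|h_{w,j}\|^2}\in[0,1],
$$
with $\gamma_j:=1$ if $W_j=0$. Define
$$
L_r(\gamma):=\frac1r\Big(\sqrt\gamma-\sqrt{(r-1)(1-\gamma)}\Big)_+^2,\qquad
U(\gamma):=\begin{cases}\frac12+\sqrt{\gamma(1-\gamma)},&\gamma\ge\frac12,\\ 1,&\gamma<\frac12.\end{cases}
$$

**Theorem 1.** *Let $2\le r\le d$.*

*(i) For every input law and every model of interaction order at most $r$,*
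$$
DS_j+L_r(\gamma_j)\,W_j\;\le\;Sh_j\;\le\;DS_j+U(\gamma_j)\,W_j. \tag{5}
$$

*(ii) The coefficients are optimal. For every $\gamma\in[0,1]$ and $t\in[L_r(\gamma),U(\gamma)]$, there are an input law and a model of interaction order at most $r$ such that $W_j>0$, $\gamma_j\ge\gamma$ and $Sh_j=DS_j+tW_j$. The input law can be given a density on $(0,1)^d$ that is arbitrarily close to $1$ in the supremum norm.*

*Proof.* See Appendix A. ∎

Since $0\le L_d\le U\le1$, the bracket (5) implies (2). When $W_j>0$, its upper end is strictly better if $\gamma_j>1/2$, and its lower end is strictly better if $\gamma_j>1-1/r$. For independent inputs all ERs coincide, so $\gamma_j=1$, and (5) with $r=d$ is exactly (1).

Estimating $\gamma_j$ does not require the Hoeffding components. Let $\mathbf Z'$ be an independent copy of $\mathbf Z$, and put
$$
D_{w,j}:=g_w(\mathbf Z)-g_w(Z_j',\mathbf Z_{\sim j})-g_w(Z_j,\mathbf Z'_{\sim j})+g_w(\mathbf Z').
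$$
Only $h_{w,j}$ survives in this difference, and it is centered both in $z_j$ and in $\mathbf z_{\sim j}$. Thus $\mathbb E[D_{w,j}D_{w',j}]=4\langle h_{w,j},h_{w',j}\rangle$ for fixed $w,w'$, and
$$
\gamma_j=\frac{\mathbb E[(\mathbb E_wD_{w,j})^2]}{\mathbb E[D_{w,j}^2]}\qquad(W_j>0).
$$
A pick-freeze design that estimates both DSIs from these four evaluations, with a common sample for all ERs, therefore estimates $\gamma_j$ without further model runs.

Some correction to the midpoint bound is needed for every dependent law with a positive density on a product of intervals. To see this, choose $j$ and $x$ such that $\mathbb P(X_j\le x\mid\mathbf X_{\sim j})$ is not constant, and take $f=\mathbf 1\{X_j\le x\}$. No ER involves the successors of $j$, so $Sh_j=DS_{T_j}$. When $j$ comes last, the ER is an indicator that depends on both $z_j$ and $\mathbf z_{\sim j}$, so it is not additive in them. Hence $W_j>0$ and $Sh_j>m_j$.

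#### 3.1.2. The exact joint range

We next determine what the two DSIs of an input imply on their own. Let
$$
\mathcal P_d:=\Big\{(a,b,c):\ 0\le a\le b\le c\le1,\quad b-a\le1-\tfrac1d,\quad c-b\le1-\tfrac1d\Big\}.
$$

**Theorem 2.** *For every input law and every model, $(DS_j,Sh_j,DS_{T_j})\in\mathcal P_d$. In particular,*
$$
\max\Big\{DS_j,\ DS_{T_j}-1+\tfrac1d\Big\}\le Sh_j\le\min\Big\{DS_{T_j},\ DS_j+1-\tfrac1d\Big\}.
$$
*Conversely, every interior point of $\mathcal P_d$ is attained by a polynomial model with nondegenerate Gaussian inputs.*

*Proof.* See Appendix B. ∎

Consequently, every continuous non-strict inequality between these three numbers that is valid in dimension $d$ follows from the inequalities defining $\mathcal P_d$.

### 3.2. Simultaneous upper-bounds of Shapley effects

Consider the total excess over the midpoints,
$$
\mathcal E:=\sum_{j=1}^d(Sh_j-m_j)_+ .
$$
For every group $u$ of inputs, $\sum_{j\in u}Sh_j\le\sum_{j\in u}m_j+\mathcal E$. From (2) and (4) one gets $\mathcal E\le\mathcal I/2$, however weak the dependence. The bounds below vanish at independence.

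#### 3.2.1. Case of an arbitrary copula

Let $\Omega:=\Sigma^{-1}\mathbb E_w\|g_w-\mathbb E_wg_w\|^2$ be the share of variance due to the choice of order.

When the marginal distribution functions $F_j$ are continuous, define the normal scores $Y_j:=\Phi^{-1}(F_j(X_j))$ and write $f(\mathbf X)=\tilde f(\mathbf Y)$. Conditional quantiles commute with these transformations, so $(f,\mathbf X)$ and $(\tilde f,\mathbf Y)$ have the same ERs. Let $\mathcal K$ be the Kullback–Leibler divergence of the law of $\mathbf X$ from the product of its marginals.

**Theorem 3.** *For every input law, $\mathcal E\le\sqrt{\mathcal I\,\Omega}$. If the marginals are continuous and $\tilde f$ is $M$-Lipschitz, then $\Omega\le2M^2\mathcal K/\Sigma$, and so*
$$
\mathcal E\le M\sqrt{2\,\mathcal K\,\mathcal I/\Sigma}.
$$

*Proof.* See Appendix C. ∎

The bound on $\Omega$ uses Talagrand's triangular transport argument [11]. A Kullback–Leibler divergence also appears in [12], where it controls a different quantity: the change in Shapley importance when the copula is misspecified.

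#### 3.2.2. Case of a Gaussian copula

The divergence $\mathcal K$ typically grows with $d$. For Gaussian copulas it can be replaced by a spectral quantity. Suppose that $\mathbf Y\sim\mathcal N(0,C)$, where the correlation matrix $C$ has extreme eigenvalues $0<\lambda\le\Lambda$. Put
$$
\varepsilon:=\frac{\Lambda-\lambda}{\Lambda+\lambda},\qquad \nu:=\frac1\Sigma\,\mathbb E\big[\nabla\tilde f(\mathbf Y)^TC\,\nabla\tilde f(\mathbf Y)\big].
$$

**Theorem 4.** *(i) If $\tilde f$ is weakly differentiable and $\nu<\infty$, then in every dimension*
$$
\sum_{j=1}^d\Big(\sqrt{Sh_j-DS_j}-\sqrt{DS_{T_j}-Sh_j}\Big)_+^2\le16\,\varepsilon^2\nu
\qquad\text{and}\qquad
\mathcal E\le4\,\varepsilon\sqrt{\nu\,\mathcal I}. \tag{6}
$$

*(ii) For all integers $d,n\ge2$ and all $0<\varepsilon\le1/\sqrt2$, there are Gaussian inputs with this value of $\varepsilon$ and a polynomial model with $\nu=n$ such that*
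$$\mathcal E\ge\tfrac1{10}\min\{1,\varepsilon\sqrt\nu\}.$$

*Proof.* See Appendix D. ∎

The worst-case excess is therefore of order $\min\{1,\varepsilon\sqrt\nu\}$, uniformly in $d$. For example, if $C_{ik}=\rho^{|i-k|}$, then $\varepsilon\le2|\rho|$ for all $d$, whereas $\mathcal K$ grows linearly in $d$. If $\tilde f$ is a polynomial of degree $n$, then $\nu\le n$.

Averaging over orders is known to give dimension-free bounds for triangular truncations of matrices [13]. Step 1 of Appendix D is an estimate in the same spirit for Gram–Schmidt bases.

## 4. An analytical test case

Take $f(\mathbf X)=X_1+X_2X_3$ with standard jointly Gaussian inputs, where $\operatorname{Corr}(X_1,X_3)=\rho$, $0<|\rho|<1$, and $X_2$ is independent of $(X_1,X_3)$. This model is studied in [8, Section 3.5]. Here $\Sigma=2$.

Put $c=\sqrt{1-\rho^2}$ and $\xi_i=\Phi^{-1}(Z_i)$. According to whether $1$ precedes or follows $3$, the ER is
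$$
\xi_1+\rho\,\xi_1\xi_2+c\,\xi_2\xi_3\qquad\text{or}\qquad c\,\xi_1+\rho\,\xi_3+\xi_2\xi_3 .
$$
Each case has probability $1/2$, and we may take $r=2$. This gives the following values.

| $j$ | $Sh_j$ | bracket (2) | $\gamma_j$ | bracket (5) |
|---|---|---|---|---|
| 1 | $\frac12-\frac{\rho^2}6$ | $[\frac12-\frac{\rho^2}4,\ \frac12]$ | $\frac12$ | $[\frac12-\frac{\rho^2}4,\ \frac12]$ |
| 2 | $\frac14+\frac{\rho^2}{12}$ | $[0,\ \frac12]$ | $\frac{1+c}2$ | $[\frac{1-\lvert\rho\rvert}4,\ \frac{1+\lvert\rho\rvert}4]$ |
| 3 | $\frac14+\frac{\rho^2}{12}$ | $[\frac{\rho^2}4,\ \frac12]$ | $\frac{(1+c)^2}{2(1+c^2)}$ | $[\frac14,\ \frac{1+\rho^2}4]$ |

At $\rho=1/2$, the brackets of $X_2$ and $X_3$ are shortened by factors $2$ and $7$. As $\rho\to0$, all three new brackets shrink to points, while two of the brackets (2) have widths tending to $1/2$.

## 5. Conclusion

The bracket $DS_j\le Sh_j\le DS_{T_j}$ and the midpoint bound for independent inputs are the two ends of one optimal family of inequalities, indexed by $\gamma_j$. Without $\gamma_j$, the polytope $\mathcal P_d$ describes everything that the two DSIs of an input imply about its Shapley effect, up to boundary cases. For Gaussian copulas, all midpoint bounds hold simultaneously up to a dimension-free error of optimal order.

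We do not claim that the numerical constants in (6) are optimal. A dimension-free analogue of (6) for non-Gaussian copulas remains open.

## Appendix A. Proof of Theorem 1

**Lemma 2.** *Let $\Pi$ be an orthogonal projection in a real Hilbert space, and let $h,\bar h\neq0$ satisfy $\langle h,\bar h\rangle=\|\bar h\|^2$. Define $\theta,\phi,\psi\in[0,\pi/2]$ by*
$$\cos\theta=\frac{\|\bar h\|}{\|h\|},\qquad\sin\phi=\frac{\|\Pi h\|}{\|h\|},\qquad\sin\psi=\frac{\|\Pi\bar h\|}{\|\bar h\|}.$$
*Then $|\phi-\psi|\le\theta$.*

*Proof.* The Cauchy–Schwarz inequality on the range and on the kernel of $\Pi$ gives
$$\cos\theta=\frac{\langle h,\bar h\rangle}{\|h\|\,\|\bar h\|}\le\sin\phi\sin\psi+\cos\phi\cos\psi=\cos(\phi-\psi).\qquad∎$$

Put $\psi_s:=\arcsin(s^{-1/2})$. For $\gamma=\cos^2\theta$ with $\theta\in[0,\pi/2]$, the addition formulas give
$$
L_r(\gamma)=\sin^2\big((\psi_r-\theta)_+\big),\qquad U(\gamma)=\sin^2\big(\min\{\psi_2+\theta,\pi/2\}\big). \tag{7}
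$$

**Part (i).** If $W_j=0$ or $\gamma_j=0$, the claim is $\alpha_j,\beta_j\ge0$. Otherwise, work in the space of square-integrable functions of $(w,\mathbf Z)$. Take $h=h_{w,j}(\mathbf Z)$ and $\bar h=\mathbb E[h\mid\mathbf Z]$, so that $\langle h,\bar h\rangle=\|\bar h\|^2$.

Let $\Pi$ retain, for each $w$, the Hoeffding components $v\ni j$ in which $j$ is last. Then $\cos^2\theta=\gamma_j$, and Lemma 1 gives $\sin^2\phi=\alpha_j/W_j$.

The components $\bar h_v$ do not depend on $w$, and they vanish unless $j\in v$ and $2\le|v|\le r$. By (3),
$$
\|\Pi\bar h\|^2=\sum_{v\ni j}\frac{\|\bar h_v\|^2}{|v|}\in\Big[\frac{\|\bar h\|^2}r,\frac{\|\bar h\|^2}2\Big].
$$
Thus $\psi_r\le\psi\le\psi_2$. Lemma 2 gives $\psi_r-\theta\le\phi\le\psi_2+\theta$, which is (5) by (7).

**Part (ii).** Fix $v\ni j$ with $|v|=s\ge2$, and fix $0<\tau\le1/16$. Put
$$\chi(\mathbf x)=\prod_{i\in v\setminus\{j\}}\operatorname{sgn}(x_i-\tfrac12),\qquad\zeta=\mathbf 1_{(0,1/4)}-\mathbf 1_{(3/4,1)},\qquad J=\mathbf 1_{[3/8,5/8]}.$$
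Let $\mathbf X$ have density $1+4\tau\zeta(x_j)\chi(\mathbf x)$ on $(0,1)^d$. For real $a,b$, let
$$
f(\mathbf x)=b\,J\big(x_j+\tau\chi(\mathbf x)\big)-a\,J(x_j).
$$
This function vanishes for $x_j\notin[1/4,3/4]$.

The inputs outside $v$ are independent uniform variables, and every subvector that omits an element of $v$ is uniform. Hence $R_w$ changes only the coordinate that is last in $v$. There are two cases.

- Suppose $j$ is not last in $v$. Then $x_j=z_j$, and $R_w(\mathbf z)=\mathbf z$ whenever $z_j\in[1/4,3/4]$. Hence $g_w(\mathbf z)=bJ(z_j+\tau\chi)-aJ(z_j)$.
- Suppose $j$ is last in $v$. Its conditional distribution function equals $x_j+\tau\chi$ on $[1/4,3/4]$. Hence $g_w(\mathbf z)=bJ(z_j)-aJ(z_j-\tau\chi)$, both sides being zero when $z_j-\tau\chi\notin[1/4,3/4]$.

Write $J(z\pm\tau\chi)=J_e(z)\pm\chi J_o(z)$, where
$$J_e(z)=\tfrac12[J(z+\tau)+J(z-\tau)],\qquad J_o(z)=\tfrac12[J(z+\tau)-J(z-\tau)].$$
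The function $J_o$ is nonzero and centered, so $\chi J_o(z_j)$ is a pure Hoeffding component indexed by $v$. The interaction order is therefore at most $s$, and
$$
h_{w,j}=\begin{cases}a\,\chi J_o(z_j)&\text{if $j$ is last in $v$},\\ b\,\chi J_o(z_j)&\text{otherwise.}\end{cases}
$$
The first case has probability $1/s=\sin^2\psi_s$. For $\phi\in[0,\pi/2]$, choose $a=\sin\phi/\sin\psi_s$ and $b=\cos\phi/\cos\psi_s$. Then $W_j>0$ and
$$
\alpha_j/W_j=\sin^2\phi,\qquad\gamma_j=\cos^2(\phi-\psi_s).
$$

Now let $t=\sin^2\phi\in[L_r(\gamma),U(\gamma)]$. Use $s=2$ if $t\ge1/2$, and $s=r$ if $t\le1/r$. In both cases (7) gives $\gamma_j\ge\gamma$.

If $1/r<t<1/2$, use independent uniform inputs. Take a linear combination of two pure components that contain $j$, of sizes $2$ and $r$. Then $\gamma_j=1$, and $\alpha_j/W_j$ can take any value in $(1/r,1/2)$.

Since $\tau$ can be arbitrarily small, the claim about the density follows. ∎

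## Appendix B. Proof of Theorem 2

**Necessity.** By Lemma 1, each order contributes a number in $[0,1]$ to the averages that define $DS_{T_j}$, $\alpha_j$ and $\beta_j$. The contribution to $\alpha_j$ is zero when $j$ comes first. The contribution to $\beta_j$ is zero when $j$ comes last. Each event has probability $1/d$, so $\alpha_j,\beta_j\le1-1/d$.

**Gaussian formulas.** These are also used in Appendix D. Write a centered nondegenerate Gaussian vector as $X_j=\langle a_j,G\rangle$, where $G$ is standard Gaussian in $\mathbb R^d$. Put $F(G)=f(\mathbf X)-\mathbb Ef(\mathbf X)$.

For a subspace $V$, let $P_V$ be the orthogonal projection onto $V$, and let $E_V$ be the conditional expectation given $P_VG$. We use two standard facts [14]: $E_V$ preserves each Wiener chaos, and
$$\|E_VH_n(\langle y,G\rangle)\|^2=|P_Vy|^{2n}\qquad\text{for }|y|=1.$$
For $j\notin u$, define
$$
V_u=\operatorname{span}\{a_i:i\in u\},\qquad b_{u,j}=a_j-P_{V_u}a_j,\qquad e_{u,j}=b_{u,j}/|b_{u,j}| .
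$$

For each $w$, the vectors $e_{u_j(w),j}$ form an orthonormal basis, and $\mathbf X=R_w(\mathbf z)$ with $z_j=\Phi(\langle e_{u_j(w),j},G\rangle)$. Up to its constant term, the Hoeffding decomposition of $g_w$ is therefore that of $F$ in this basis. With $u=u_j(w)$, the following operators act on centered functions as orthogonal projections:

- $E_{\mathbb Re_{u,j}}$ retains the component $\{j\}$;
- $\Delta_{u,j}:=E_{V_{u\cup\{j\}}}-E_{V_u}$ retains the components in which $j$ is last;
- $\mathrm{Id}-E_{e_{u,j}^\perp}$ retains all components that contain $j$.

Consequently,
$$
(DS_j,Sh_j,DS_{T_j})=\frac1\Sigma\sum_{u\not\ni j}p(u)\Big(\|E_{\mathbb Re_{u,j}}F\|^2,\ \|\Delta_{u,j}F\|^2,\ \|F-E_{e_{u,j}^\perp}F\|^2\Big). \tag{8}
$$

Let $Q\ne0$ be a linear combination of the inputs, and take $f=H_n(Q/\|Q\|)$ with $n\ge1$. Let $s$ and $s+q$ be the fractions of the variance of $Q$ explained by $\mathbf X_u$ and by $\mathbf X_{u\cup\{j\}}$. The triple indexed by $u$ in (8) is
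$$
\big(q^n,\ (s+q)^n-s^n,\ 1-(1-q)^n\big).
$$
As $n\to\infty$, it tends to

- $t_0=(0,0,0)$ if $q=0$;
- $t_1=(0,0,1)$ if $q>0$ and $s+q<1$;
- $t_2=(0,1,1)$ if $0<q<1$ and $s+q=1$;
- $t_3=(1,1,1)$ if $q=1$.

**Approximation of the vertices.** The polytope $\mathcal P_d$ is the simplex with vertices $t_0,\dots,t_3$, with two non-overlapping corners cut off at $t_1$ and $t_2$. Put $t_{k,l}:=(1-\frac1d)t_k+\frac1dt_l$. Then $\mathcal P_d$ is the convex hull of
$$t_0,\quad t_3,\quad t_{2,3},\quad t_{2,0},\quad t_{2,1},\quad t_{1,0},\quad t_{1,2},\quad t_{1,3}.$$
Fix $\delta>0$. We approximate these eight points within $\delta$, using a single Gaussian law and eight distinct degrees.

Take $j=d$. With $\xi_0,\dots,\xi_d$ independent standard normal variables, $0<\rho<1$ and $\eta>0$, let
$$
X_i=\xi_0+\eta\,\xi_i\quad(i<d),\qquad X_d=\rho\,\xi_0+\sqrt{1-\rho^2}\,\xi_d .
$$
As $\eta\to0$, every nonempty $\mathbf X_u$ with $d\notin u$ predicts $\xi_0$ with vanishing error, and it is independent of $\xi_d$. This gives the following limits of $(s,q)$.

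| $Q$ | $u=\emptyset$ (weight $1/d$) | $u\ne\emptyset$ |
|---|---|---|
| $X_1$ | $(0,\rho^2)$ | $(1,0)$ |
| $X_d$ | $(0,1)$ | $(\rho^2,1-\rho^2)$ |
| $X_1-\rho X_d$ | $(0,0)$ | $(1-\rho^2,\rho^2)$ |
| $X_1+X_d$ | $(0,\frac{1+\rho}2)$ | $(\frac{1+\rho}2,\frac{1-\rho}2)$ |

Choose the parameters in the following order.

1. Take $\rho$ so small that row 1 with $n=1$ and row 2 with $n=2$ give limiting triples within $\delta/2$ of $t_0$ and $t_3$.
2. Take three distinct degrees above $2$, so large that rows 2, 3 and 4 give limiting triples within $\delta/2$ of $t_{2,3}$, $t_{2,0}$ and $t_{2,1}$.
3. Take $\eta>0$ so small that these five triples are within $\delta/2$ of their limits.

The law is now fixed. Let $T=\sum_{i<d}X_i$, and consider
$$
Q=T,\qquad Q=T+X_d,\qquad Q=X_d-\mathbb E[X_d\mid\mathbf X_{\sim d}]=X_d-\frac{\rho\,T}{d-1+\eta^2}.
$$

Suppose $u\subsetneq[d-1]$. Each $Q$ involves an input outside $u\cup\{d\}$, so $s+q<1$. Each also has positive conditional covariance with $X_d$ given $\mathbf X_u$, so $q>0$. For the first two choices, this follows from
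$$\operatorname{Cov}(X_i,X_d\mid\mathbf X_u)=\rho\,\mathbb V[\xi_0\mid\mathbf X_u]>0,\qquad i\in[d-1]\setminus u.$$
For the third choice, the conditional covariance equals $\mathbb V[Q]$.

For $u=[d-1]$, which has weight $1/d$, we have $s+q=1$. The three choices then give $q=0$, $0<q<1$ and $q=1$ respectively. Three further large distinct degrees therefore approximate $t_{1,0}$, $t_{1,2}$ and $t_{1,3}$ within $\delta$.

**Convex combinations.** The eight models $f_1,\dots,f_8$ have unit variance and lie in distinct chaoses. By (8), for any probability vector $(c_k)$, the triple of $\sum_k\sqrt{c_k}f_k$ is the corresponding convex combination of their triples.

On unit vectors, the support function of the convex hull of these triples is at least that of $\mathcal P_d$ minus $\delta$. The hull therefore contains every point whose closed $\delta$-ball lies in $\mathcal P_d$. Since $\delta$ is arbitrary, every interior point is attained. ∎

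## Appendix C. Proof of Theorem 3

**The bound on $\mathcal E$.** For $|v|\ge2$ and $j\in v$, put
$$
\mathcal I_v=\frac{\mathbb E_w\|g_{w,v}\|^2}\Sigma,\qquad
\Omega_v=\frac{\mathbb E_w\|g_{w,v}-\mathbb E_wg_{w,v}\|^2}\Sigma,\qquad
\alpha_{j,v}=\frac{\mathbb E_w[\mathbf 1\{j\text{ is last in }v\}\|g_{w,v}\|^2]}\Sigma .
$$
Then $\sum_v\mathcal I_v=\mathcal I$, $\sum_v\Omega_v\le\Omega$ and $\sum_{j\in v}\alpha_{j,v}=\mathcal I_v$. By Lemma 1,
$$
Sh_j-m_j=\sum_{v\ni j,\ |v|\ge2}(\alpha_{j,v}-\mathcal I_v/2).
$$

Suppose $\mathcal I_v>0$. Apply Lemma 2 to $h=g_{w,v}$ and $\bar h=\mathbb E_wg_{w,v}$, with $\Pi$ the multiplication by $\mathbf 1\{j\text{ is last in }v\}$. Here $\sin^2\psi=1/|v|\le1/2$ and $\cos^2\theta=1-\Omega_v/\mathcal I_v$. By (7) and the inequality $U(\gamma)\le\frac12+\sqrt{1-\gamma}$,
$$
\alpha_{j,v}\le\mathcal I_v\,U(1-\Omega_v/\mathcal I_v)\le\mathcal I_v/2+\sqrt{\mathcal I_v\Omega_v}.
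$$
This also holds when $\bar h=0$, because $U(0)=1$.

For each $v$, at most one $j$ can have $\alpha_{j,v}>\mathcal I_v/2$. Therefore
$$
\mathcal E\le\sum_{|v|\ge2}\sum_{j\in v}(\alpha_{j,v}-\mathcal I_v/2)_+\le\sum_{|v|\ge2}\sqrt{\mathcal I_v\Omega_v}\le\sqrt{\mathcal I\,\Omega}.
$$

**The bound on $\Omega$.** Work with $(\tilde f,\mathbf Y)$, and put $G_j=\Phi^{-1}(Z_j)$. Talagrand's inequality [11] in dimension one states that a law $\mu$ with quantile function $q_\mu$ satisfies
$$\int_0^1\big(q_\mu(z)-\Phi^{-1}(z)\big)^2dz\le2\,\mathrm{KL}\big(\mu\,\|\,\mathcal N(0,1)\big).$$
Apply it to the successive conditional laws along a fixed order $w$. The chain rule for relative entropy gives
$$
\mathbb E|R_w(\mathbf Z)-G|^2\le2\,\mathrm{KL}\big(\mathrm{Law}(\mathbf Y)\,\|\,\mathcal N(0,\mathrm{Id})\big)=2\mathcal K .
$$
The mean $\mathbb E_wg_w$ is the best $L^2$ approximation of $g_w$ by a function of $\mathbf Z$ alone. Hence
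$$\Sigma\,\Omega\le\mathbb E\big[(g_w(\mathbf Z)-\tilde f(G))^2\big]\le2M^2\mathcal K.\qquad∎$$

## Appendix D. Proof of Theorem 4

We may assume that $\mathbf X=\mathbf Y$. In the notation of Appendix B, the $a_j$ are then unit vectors with Gram matrix $C$, and $\mathbb E|\nabla F|^2=\nu\Sigma$.

We use three standard facts [14] for a function $H$ in the Gaussian Sobolev space, with chaos components $H^{(n)}$:
$$
\|H-E_{V^\perp}H\|^2\le\mathbb E|P_V\nabla H|^2,\qquad\nabla E_VH=P_VE_V\nabla H,\qquad\mathbb E|\nabla H|^2=\sum_nn\|H^{(n)}\|^2. \tag{9}
$$
The first is the Gaussian Poincaré inequality along $V$. It implies $\nu\ge1$.

Wielandt's inequality [15, Section 7.4] states that $(x^TCy)^2\le\varepsilon^2(x^TCx)(y^TCy)$ whenever $x^Ty=0$. Vectors with disjoint supports are orthogonal, so
$$
|P_{V_u}y|\le\varepsilon|y|\qquad\text{for } y\in V_v \text{ and } u\cap v=\emptyset. \tag{10}
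$$

The proof compares each predecessor set with its complement. For a pair $(u,j)$ with $j\notin u$, put
$$u':=[d]\setminus(u\cup\{j\}),\qquad c_{u,j}:=\langle e_{u,j},e_{u',j}\rangle .$$
Note that $p(u')=p(u)$. On arrays indexed by these pairs, define the Hilbert norm
$$N(x)^2:=\sum_j\sum_{u\not\ni j}p(u)\,x_{u,j}^2 .$$

**Step 1: a linear estimate.** We claim that, for every $y\in\mathbb R^d$,
$$
N\Big(\big(\langle y,\ e_{u,j}-c_{u,j}e_{u',j}\rangle\big)_{u,j}\Big)\le(2\varepsilon+4\varepsilon^2)|y|. \tag{11}
$$

By (10), $\langle e_{u,j},a_j\rangle=|b_{u,j}|\in[\sqrt{1-\varepsilon^2},1]$. Splitting $e_{u,j}$ and $e_{u',j}$ along $a_j$ and $a_j^\perp$ gives
$$1-2\varepsilon^2\le c_{u,j}\le1.$$

Let $y=\sum_i\mu_ia_i\ne0$, and define three arrays:
$$x_{u,j}=\langle y,e_{u,j}\rangle,\qquad t_{u,j}=\langle y,b_{u,j}\rangle,\qquad k_{u,j}=\tfrac12(\Lambda+\lambda)\mu_j .$$
Parseval's identity for each order, averaged over $w$, gives $N(x)=|y|$. Since $t_{u,j}=|b_{u,j}|\,x_{u,j}$, we obtain
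$$N(t)\le|y|,\qquad N(x-t)\le\varepsilon^2|y|.$$

For fixed $u$, we have $(t_{u,j})_{j\notin u}=C_u(\mu_j)_{j\notin u}$, where $C_u$ is the Gram matrix of $(b_{u,j})_{j\notin u}$. This matrix is a Schur complement of $C$. Its inverse is a principal submatrix of $C^{-1}$, so its spectrum lies in $[\lambda,\Lambda]$. Therefore
$$\sum_{j\notin u}(t_{u,j}-k_{u,j})^2\le\varepsilon^2\sum_{j\notin u}k_{u,j}^2 .$$
The weight $p(u)$ does not depend on $j$, so summing over $u$ gives $N(t-k)\le\varepsilon N(k)$.

The sine of the angle between $t$ and $k$ is thus at most $\varepsilon$. Hence some multiple $\hat k$ of $k$ satisfies $N(t-\hat k)\le\varepsilon N(t)$, and so
$$N(x-\hat k)\le(\varepsilon+\varepsilon^2)|y|.$$

The map $x\mapsto x'$, where $x'_{u,j}:=x_{u',j}$, is a linear isometry for $N$. It fixes $\hat k$, whose entries do not depend on $u$. Thus $N(x-x')\le2(\varepsilon+\varepsilon^2)|y|$. The array $\big((1-c_{u,j})x'_{u,j}\big)$ has norm at most $2\varepsilon^2|y|$. Adding the two bounds proves (11).

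**Step 2: comparison of $u$ with $u'$.** On centered functions, define
$$
A_{u,j}=\Delta_{u,j}-E_{\mathbb Re_{u,j}},\qquad B_{u,j}=\mathrm{Id}-E_{e_{u,j}^\perp}-\Delta_{u,j}.
$$
By Appendix B, both are orthogonal projections, and
$$
\Sigma\alpha_j=\sum_{u\not\ni j}p(u)\|A_{u,j}F\|^2,\qquad\Sigma\beta_j=\sum_{u\not\ni j}p(u)\|B_{u',j}F\|^2 .
$$
Apply $A_{u,j}$ to the identity
$$F=B_{u',j}F+E_{e_{u',j}^\perp}F+\Delta_{u',j}F.$$
This gives $\|A_{u,j}F\|\le\|B_{u',j}F\|+T^{(1)}_{u,j}+T^{(2)}_{u,j}$, where
$$
T^{(1)}_{u,j}=\|A_{u,j}E_{e_{u',j}^\perp}F\|,\qquad T^{(2)}_{u,j}=\|A_{u,j}\Delta_{u',j}F\|.
$$
Minkowski's inequality, first in $u$ and then in $j$, yields
$$
\Big(\Sigma\sum_j(\sqrt{\alpha_j}-\sqrt{\beta_j})_+^2\Big)^{1/2}\le N(T^{(1)})+N(T^{(2)}). \tag{12}
$$

**Step 3: the two error terms.** Every component retained by $A_{u,j}$ contains $j$ and meets $u$. For centered $H$, the norm $\|A_{u,j}H\|$ is therefore at most both $\|H-E_{e_{u,j}^\perp}H\|$ and $\|H-E_{V_u^\perp}H\|$. By (9),
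$$
\|A_{u,j}H\|^2\le\mathbb E\langle e_{u,j},\nabla H\rangle^2,\qquad\|A_{u,j}H\|^2\le\mathbb E|P_{V_u}\nabla H|^2. \tag{13}
$$

Apply the first bound to $H=E_{e_{u',j}^\perp}F$. The commutation rule in (9) and Jensen's inequality give
$$(T^{(1)}_{u,j})^2\le\mathbb E\langle\nabla F,\ e_{u,j}-c_{u,j}e_{u',j}\rangle^2 .$$
Using (11) with $y=\nabla F(G)$ and taking expectations,
$$N(T^{(1)})\le(2\varepsilon+4\varepsilon^2)\sqrt{\nu\Sigma}.$$

Apply the second bound in (13) to $H=\Delta_{u',j}F$. Its gradient lies in $V_{u'\cup\{j\}}$, and $u'\cup\{j\}$ is disjoint from $u$. By (10),
$$(T^{(2)}_{u,j})^2\le\varepsilon^2\,\mathbb E|\nabla\Delta_{u',j}F|^2 .$$
For each $w$, the projections $\Delta_{u_j(w),j}$ are mutually orthogonal, preserve chaoses, and sum to the identity on centered functions. Since $p(u')=p(u)$,
$$
N(T^{(2)})^2\le\varepsilon^2\sum_nn\;\mathbb E_w\sum_j\|\Delta_{u_j(w),j}F^{(n)}\|^2=\varepsilon^2\nu\Sigma .
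$$

**Step 4: proof of (i).** By (12) and Step 3,
$$\sum_j(\sqrt{\alpha_j}-\sqrt{\beta_j})_+^2\le(3\varepsilon+4\varepsilon^2)^2\nu .$$
If $\varepsilon\le1/4$, the right side is at most $16\varepsilon^2\nu$. If $\varepsilon>1/4$, the left side is at most $\mathcal I\le1\le16\varepsilon^2\nu$. This proves the first inequality in (6).

By (4), $(Sh_j-m_j)_+\le\sqrt{\alpha_j}\,(\sqrt{\alpha_j}-\sqrt{\beta_j})_+$. The Cauchy–Schwarz inequality and $\sum_j\alpha_j=\mathcal I$ give the second inequality.

**Step 5: proof of (ii).** Let $X_1$ and $X_2$ have correlation $\varepsilon$, and let all other correlations vanish. The extreme eigenvalues of $C$ are $1\pm\varepsilon$, as required. Take $f$ of unit norm in the $n$-th chaos of $(X_1,X_2)$, so that $\nu=n$.

In this finite-dimensional space, let $\Pi_1$ be the orthogonal projection onto the span of
$$H_n(X_1)\qquad\text{and}\qquad H_n\Big(\frac{X_2-\varepsilon X_1}{\sqrt{1-\varepsilon^2}}\Big).$$
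Define $\Pi_2$ by exchanging the two inputs. Then $\Pi_if$ is the additive part of the ER in which input $i$ precedes the other. Hence
$$
\alpha_1=\beta_2=\tfrac12(1-\|\Pi_2f\|^2),\qquad\beta_1=\alpha_2=\tfrac12(1-\|\Pi_1f\|^2),
$$
and $\mathcal E=\frac14|\langle f,(\Pi_1-\Pi_2)f\rangle|$.

Choose $f$ to be an eigenvector of $\Pi_1-\Pi_2$ whose eigenvalue has the largest modulus. With $q=\varepsilon^2\le1/2$,
$$
\begin{aligned}
16\,\mathcal E^2&\ge\|(\Pi_1-\Pi_2)H_n(X_1)\|^2=1-q^n-(1-q)^n\\
&\ge(1-q)\big(1-(1-q)^{n-1}\big)\ge\tfrac12\big(1-e^{-nq/2}\big)\ge\tfrac12\big(1-e^{-1/2}\big)\min\{1,nq\}.
\end{aligned}
$$
Since $\frac12(1-e^{-1/2})>0.16$, we get $\mathcal E\ge\frac1{10}\min\{1,\varepsilon\sqrt n\}$. ∎
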